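\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{Operator Width based Generalization Guarantees\\ beyond the Euclidean Norm}
\author{Claude}
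\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under gradient domination, excess risk is controlled by the vector Rademacher complexity of the loss gradients. Banerjee, Li and Zhou bound this complexity, in the Euclidean norm, by the Loss Gradient Gaussian Width. An inequality of Krahmer, Mendelson and Rauhut gives a smaller bound, but its proof needs an inner product. We strengthen both results. First, we bound the complexity by the largest fluctuation at a single parameter plus the $\gamma_2$ functional of the gradient matrices in operator norm. The constants are dimension-free in every UMD space and in $L_1$, which covers the $\ell_q$ norms for $1\le q<\infty$ and the Schatten norms for $1<q<\infty$. Second, in the Euclidean case we replace the operator norm by a smaller distance that depends only on the Gram matrices of the gradients. Third, we show that a martingale decoupling hypothesis on the norm cannot be avoided, and that for $\ell_\infty^p$ the optimal coefficient of the single-parameter term has order $\log\log p$.
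\end{abstract}

\section{Introduction}

If the population risk satisfies gradient domination, a small empirical gradient certifies small excess risk as soon as empirical gradients converge uniformly. Foster, Sekhari and Sridharan~\cite{FSS} measure this convergence by a Normed Empirical Rademacher Complexity (NERC). The problem dictates the norm. For example, a convex risk on a box is dominated by the $\ell_1$ norm of its gradient. Converting a Euclidean estimate into an $\ell_q$ estimate in $\R^p$ can cost a factor $p^{|1/q-1/2|}$, so one wants bounds in the given norm.

The main theorem of Banerjee, Li and Zhou~\cite[Theorem 1]{BLZ} bounds the Euclidean NERC on $n$ samples by $c\,w/\sqrt n$, where $w$ is the Loss Gradient Gaussian Width (LGGW). This amounts to chaining the gradient matrices in Frobenius norm. Results in probability already give more. Krahmer, Mendelson and Rauhut~\cite[Theorem 3.5]{KMR} show that it suffices to chain in operator norm and add the Frobenius radius. Bednorz, Martynek and Meller~\cite{BMM} recently obtained a different bound, involving the supremum of a Gaussian chaos. Both arguments expand a squared Euclidean norm. For other norms, Maurer's chain rule~\cite{Maurer} applies, but it carries an additional term for the expected norms of the increments. Franguridi and Moon~\cite{FM} treat the spectral norm of parametrized random matrices, with an explicit dimension term.

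In Section~\ref{sec:gen}, we prove that the operator norm bound holds, with no additional term and no dimension factor, for all norms that satisfy suitable martingale decoupling inequalities. To our knowledge, this is new already for $\ell_q$ with any $q\in[1,\infty)\setminus\{2\}$. The proof reveals the maximizer of a Gaussian process one scale at a time. A transportation inequality then shows that making the scales conditionally independent loses at most half of the expected maximum.

In Section~\ref{sec:gram}, we return to the Euclidean setting of~\cite{BLZ} and sharpen the bound of~\cite{KMR} there as well. Chaining is needed only in the Hausdorff distance between the ellipsoids defined by the Gram matrices of the gradients.

In Section~\ref{sec:lower}, we examine the hypothesis on the norm. The bound fails in $\ell_\infty^p$, and we find the exact order of the loss. We also show that if the bound holds in all $\ell_2$-sums of a space, then the space satisfies a decoupling inequality.

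Notation: $c$ denotes a positive absolute constant whose value may vary. The vectors $g,h$ are standard Gaussian, and $\eps$ is a vector of independent uniform signs. We write $X=(\R^p,\|\cdot\|)$ for the space of gradients and $X^*=(\R^p,\|\cdot\|_*)$ for its dual.

\section{Operator Width based Generalization Bounds}
\label{sec:gen}

Let $\ell(\theta;z)$ be a differentiable loss with parameter $\theta\in\Theta\subset\R^p$, and fix samples $z_1,\dots,z_n$.

\begin{defn}[{\bf Gradient Matrices}]
Let
\[
A_\theta:=\frac1{\sqrt n}\big[\nabla\ell(\theta;z_1),\dots,\nabla\ell(\theta;z_n)\big]\in\R^{p\times n},\qquad \cA:=\{A_\theta:\theta\in\Theta\}.
\]
We assume that $\cA$ is bounded. Its LGGW is $w(\cA):=\E\sup_{A\in\cA}\sum_{i,j}g_{ij}A_{ij}$.
\end{defn}

We measure matrices by
\[
\|A\|_\op:=\sup_{\|v\|_2\le1}\|Av\|=\sup_{\|u\|_*\le1}\|A^\top u\|_2 .
\]
Thus $\|A_\theta-A_{\theta'}\|_\op$ is the largest root mean square change of a single directional derivative. The Frobenius distance behind the LGGW accumulates these changes over all $p$ coordinate directions.

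An admissible sequence for a pseudometric space $(T,d)$ is an increasing sequence of partitions $(\cP_r)_{r\ge0}$ with $\cP_0=\{T\}$ and $|\cP_r|\le2^{2^r}$. With $P_r(t)$ the cell of $\cP_r$ containing $t$, Talagrand's functional~\cite{Tal14} is
\[
\gamma_2(T,d):=\inf_{(\cP_r)}\ \sup_{t\in T}\ \sum_{r\ge0}2^{r/2}\diam P_r(t).
\]

\begin{defn}[{\bf Operator Width}]
The operator width, single-parameter fluctuation and operator radius of $\cA$ are
\[
\Gamma:=\gamma_2(\cA,\|\cdot\|_\op),\qquad S:=\sup_{A\in\cA}\big(\E\|Ag\|^2\big)^{1/2},\qquad \sigma:=\sup_{A\in\cA}\|A\|_\op .
\]
\end{defn}
Note that $\sigma\le S$, and that the supremum in $S$ is outside the expectation.

\subsection{Reduction to Vector Rademacher Complexity}

\begin{defn}[{\bf NERC}]
The normed empirical Rademacher complexity is
\[
\hat R_n:=\frac1n\,\E\sup_{\theta\in\Theta}\Big\|\sum_{i=1}^n\eps_i\nabla\ell(\theta;z_i)\Big\|=\frac1{\sqrt n}\,\E\sup_{A\in\cA}\|A\eps\| .
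\]
\end{defn}

Let $\cL_\cD$ be the population risk under a distribution $\cD$, let $\theta^*$ minimize it over $\Theta$, and let $\hat\cL_n$ be the empirical risk. We assume that $\nabla\cL_\cD=\E_z\nabla\ell(\cdot\,;z)$ and that suprema over $\Theta$ are measurable.

\begin{asmp}[{\bf Gradient Domination}]\label{as:gd}
There are $\bar c>0$ and $\alpha\in[1,2]$ such that $\cL_\cD(\theta)-\cL_\cD(\theta^*)\le\bar c\,\|\nabla\cL_\cD(\theta)\|^\alpha$ on $\Theta$.
\end{asmp}

\begin{asmp}[{\bf Bounded Gradients}]\label{as:bd}
$\|\nabla\ell(\theta;z)\|\le G$ for all $\theta\in\Theta$ and all $z$.
\end{asmp}

These assumptions are used only in the following standard reduction, a version of the one in~\cite{FSS}.

\begin{prop}\label{prop:gen}
Under Assumptions~\ref{as:gd} and~\ref{as:bd}, with probability at least $1-\delta$ over i.i.d.\ samples from $\cD$, every $\theta\in\Theta$ satisfies
\[
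\cL_\cD(\theta)-\cL_\cD(\theta^*)\le\bar c\Big(\|\nabla\hat\cL_n(\theta)\|+2\hat R_n+3G\sqrt{2\log(2/\delta)/n}\Big)^\alpha .
\]
\end{prop}

\subsection{Main Result: Operator Width Bound}

Let $(d_k)_{k=1}^m$ be martingale differences for a filtration $(\cF_k)_{k=0}^m$ of finite $\sigma$-fields. A \emph{decoupled version} is a sequence $(d_k')$ whose terms, given $\cF_m$, are independent and have the conditional laws of $d_k$ given $\cF_{k-1}$.

\begin{defn}[{\bf Constants of the Norm}]
Let $\beta(X)$, $D(X)$ and $C_2(X)$ be the least constants such that
\begin{align*}
\E\Big\|\sum_kd_k'\Big\|_*^2&\le\beta(X)^2\,\E\Big\|\sum_kd_k\Big\|_*^2&&\text{for all martingale differences in $X^*$,}\\
\E\Big\|\sum_kd_k\Big\|^2&\le D(X)^2\,\E\Big\|\sum_kd_k'\Big\|^2&&\text{for all martingale differences in $X$,}\\
\sum_i\|y_i\|^2&\le C_2(X)^2\,\E\Big\|\sum_ig_iy_i\Big\|^2&&\text{for all finite sequences in $X$.}
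\end{align*}
\end{defn}
The first two are one-sided decoupling constants (see~\cite{CG}), and the third is the Gaussian cotype $2$ constant.

\begin{theo}\label{thm:main}
For every norm on $\R^p$ and every sample, set
\[
\Psi:=\min\Big\{\beta(X)\,S+\Gamma,\ \ D(X)\big(C_2(X)\,S+\Gamma\big)\Big\}.
\]
Then $\hat R_n\le c\,\Psi/\sqrt n$. Moreover, for every $\lambda>0$, with probability at least $1-e^{-\lambda^2/8}$ over $\eps$,
\[
\sup_{\theta\in\Theta}\frac1{\sqrt n}\Big\|\sum_{i=1}^n\eps_i\nabla\ell(\theta;z_i)\Big\|\le c\,\Psi+\lambda\sigma .
\]
\end{theo}

Recall that the UMD constant of $X$ is the largest factor by which deterministic sign changes of martingale differences can increase the $L_2(X)$ norm of their sum.

\begin{corr}\label{cor:norms}
The bound $\hat R_n\le c(\kappa S+\Gamma)/\sqrt n$ holds in each of the following cases.
\begin{enumerate}
\item[(a)] $X$ is arbitrary and $\kappa$ is its UMD constant.
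\item[(b)] The norm is $\ell_q$ or Schatten-$q$ with $1<q<\infty$, and $\kappa=\max\{q,q/(q-1)\}$.
\item[(c)] $X$ is isometric to a subspace of $L_1$, and $\kappa=1$. This includes $\ell_q$ for $1\le q\le2$ and the group norms $\sum_j\|y_{I_j}\|_2$.
\end{enumerate}
\end{corr}

In these cases Proposition~\ref{prop:gen} gives, with probability at least $1-\delta$ and for all $\theta\in\Theta$,
\[
\cL_\cD(\theta)-\cL_\cD(\theta^*)\le\bar c\bigg(\|\nabla\hat\cL_n(\theta)\|+c\,\frac{\kappa S+\Gamma+G\sqrt{\log(2/\delta)}}{\sqrt n}\bigg)^\alpha .
\]

\begin{remark}
For the Euclidean norm, $\beta(X)=1$ and $S=\sup_A\|A\|_F$, and Theorem~\ref{thm:main} reduces to the known bound of~\cite{KMR}. This case contains~\cite[Theorem 1]{BLZ}. Indeed, $\Gamma\le\gamma_2(\cA,\|\cdot\|_F)\le c\,w(\cA)$ by the majorizing measure theorem, and $\sigma\le S\le\sqrt{2\pi}\,w(\cA)$ when $0\in\cA$. The proof in~\cite{BLZ} also uses $0\in\cA$. Some such normalization is needed there, since a singleton has zero LGGW. \qed
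\end{remark}

\begin{remark}
Neither term can be dropped. For $\ell_q$, let $V=\sup_\theta\|(\frac1n\sum_i\nabla\ell(\theta;z_i)^2)^{1/2}\|_q$, with squares and roots taken coordinatewise. Gaussian moments give $S\le c\sqrt q\,V$, while Khintchine's inequality gives $\sqrt n\hat R_n\ge V/\sqrt2$. For $p=1$ and $\cA=\{\pm n^{-1/2}\}^n$, we have $S=1$, while $\sqrt n\hat R_n$ and $\Gamma$ both have order $\sqrt n$. \qed
\end{remark}

\begin{remark}
Suppose $\|A_\theta-A_{\theta'}\|_\op\le\tau\|\theta-\theta'\|_2$. Then $\Gamma\le c\tau w(\Theta)$, where $w(\Theta)$ is the Gaussian width of $\Theta$ in $\R^p$. Maurer's chain rule~\cite{Maurer}, applied to the maps $\theta\mapsto A_\theta^\top u$, gives
\[
\sqrt n\hat R_n\le c\Big(S+\tau w(\Theta)+\diam(\Theta)\sup_{\theta\ne\theta'}\frac{\E\|(A_\theta-A_{\theta'})g\|}{\|\theta-\theta'\|_2}\Big).
\]
The last supremum can have order $\tau\sqrt{\min(n,p)}$. For the norms in Corollary~\ref{cor:norms}, we remove that term altogether. \qed
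\end{remark}

\subsection{Proof sketch of Main Result}

Ordinary chaining bounds the norm of each increment separately, so it can pay $S$ at every scale. We instead follow the pair $(A,u)$ that maximizes $\langle u,Ag\rangle$. Revealing its cell in finer and finer partitions turns $u$ into a martingale in the unit ball of $X^*$. The next lemma shows that the decoupled version of this martingale is still well correlated with a Gaussian vector that is \emph{independent of the maximizing matrix}.

\begin{lemm}[{\bf Decoupling the Maximizer}]\label{lem:key}
Let $\cA$ be finite, let $U$ be a finite subset of the unit ball of $X^*$, and let $t=(\bA,\bu)$ be the first maximizer of $\langle u,Ag\rangle$ in a fixed ordering of $T=\cA\times U$. Put
\[
W:=\E\langle\bu,\bA g\rangle,\qquad \bar u(P):=\E[\bu\mid t\in P].
\]
There is a deterministic increasing sequence of partitions of $T$, whose cells containing $t$ we denote by $T=\omega_0\supset\omega_1\supset\dots\supset\omega_m=\{t\}$, and there are random cells $\omega_1',\dots,\omega_m'$ and a standard Gaussian $h\in\R^n$ independent of $t$, with the following properties.
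\begin{enumerate}
\item[(i)] Given $t$, the $\omega_k'$ are independent, and $\omega_k'$ has the conditional law of $\omega_k$ given $\omega_{k-1}$.
\item[(ii)] The conditional law of $(h,\omega'_{\le k})$ given $t$ depends only on $\omega_{k-1}$.
\item[(iii)] Let $\zeta_k':=\E[h\mid t,\omega'_{\le k}]-\E[h\mid t,\omega'_{<k}]$, and let $\diam_\op(P)$ be the operator norm diameter of the matrices occurring in $P$. Then
\[
\sum_{k=1}^m\diam_\op(\omega_{k-1})\,\big(\E[\|\zeta_k'\|_2^2\mid t]\big)^{1/2}\le c\,\Gamma .
\]
\item[(iv)] Let $\Delta_k':=\bar u(\omega_k')-\bar u(\omega_{k-1})$. If each $B_k$ is a function of $t$ and is a matrix occurring in $\omega_{k-1}$, then
\[
W\le2\sum_{k=1}^m\E\langle\Delta_k',B_k\zeta_k'\rangle+c\,\Gamma .
\]
\end{enumerate}
\end{lemm}

The argument has three parts.
\begin{itemize}
\item We couple $\omega_1',\omega_2',\dots$ in turn with the same vector $h$. Conditioning on earlier cells distorts the law of $h$, and Talagrand's transportation inequality~\cite{Tal96} bounds the distortion by the square root of their entropy. Sequential coupling of this kind goes back to Marton~\cite{Marton}. Information-theoretic treatments of Gaussian maxima appear in~\cite{Liu,Zadik}.
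\item By the majorizing measure theorem, these errors sum to at most a constant multiple of $W$. We keep only every $R$-th scale and choose the best offset. For an absolute constant $R$, the total error drops below $W/2$.
\item With $B_k=\bA$, the sum in (iv) equals $\E\langle\sum_k\Delta_k',\bA h\rangle$, which is at most $2\beta(X)S$. Choosing $B_k$ as a function of $\omega_{k-1}$ leads to the bound with $D(X)$.
\end{itemize}
Appendix~\ref{app:gen} contains the details.

\section{Euclidean Bounds based on Gram Matrices}
\label{sec:gram}

In this section the norm is Euclidean. The NERC then depends only on the Gram matrices $K_\theta=A_\theta^\top A_\theta$. Both $w(\cA)$ and $\Gamma$ also charge for joint rotations of the $n$ gradients. To remove this charge, define
\[
\rho(A,B):=\sup_{\|v\|_2\le1}\big|\,\|Av\|_2-\|Bv\|_2\,\big| .
\]
This is the Hausdorff distance between the images of the unit ball under $A^\top$ and $B^\top$.

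\begin{theo}\label{thm:gram}
For the Euclidean norm and every sample,
\[
\hat R_n\le\frac c{\sqrt n}\Big(\sup_{\theta\in\Theta}\sqrt{\tr K_\theta}+\gamma_2(\cA,\rho)\Big).
\]
The tail bound of Theorem~\ref{thm:main} holds with $\Psi$ replaced by the expression in parentheses.
\end{theo}

The proof, in Appendix~\ref{app:gram}, aligns the matrices along the edges of a chaining tree. Since $\rho(A,B)\le\|A-B\|_\op$, we have $\gamma_2(\cA,\rho)\le\Gamma\le c\,w(\cA)$. Both gaps can be arbitrarily large.

\begin{exam}[{\bf Orthogonal Gradients}]
Let $\theta=(\theta_1,\dots,\theta_n)$ range over $n$-tuples of unit vectors in $\R^d$, and let $\ell(\theta;z_i)=\frac12\|\theta_i\|_2^2$. Then $K_\theta=I/n$ and $\rho=0$, so Theorem~\ref{thm:gram} gives the correct order of $\sqrt n\hat R_n=1$. On the other hand, $w(\cA)$ has order $\sqrt{nd}$, and $\Gamma\ge n^{-1/2}\gamma_2(\cA,\|\cdot\|_F)\ge c\sqrt d$. The bound of~\cite{BMM} contains the term $(\sigma\,\E\sup_A\langle h,Ag\rangle)^{1/2}$, with $h,g$ independent, which has order $d^{1/4}$. \qed
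\end{exam}

\begin{remark}
In this example one could improve the earlier bounds by first replacing $A_\theta$ with $K_\theta^{1/2}$. Up to a constant, Theorem~\ref{thm:gram} is always at least as strong as the bound of~\cite{KMR} for the best choice of factorizations $K_\theta=F_\theta^\top F_\theta$, since $\rho$ does not depend on that choice. \qed
\end{remark}

\section{Lower Bounds for General Norms}
\label{sec:lower}

For comparison, we first record what ordinary chaining, as used in~\cite{Maurer,BLZ}, gives without any hypothesis on the norm. Let $\nu(X):=\sup_{B\ne0}(\E\|Bg\|/\|B\|_\op)^2$. We have $\nu(X)\le p$ for every norm, and $\nu(\ell_\infty^p)\le2\log(2p)$.

\begin{prop}\label{prop:all}
For every norm, $\sqrt n\hat R_n\le c\big(\log(2+\nu(X))\,S+\Gamma\big)$.
\end{prop}

Corollary~\ref{cor:norms} removes this dimension-dependent logarithm. Doing so requires information about the norm.

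\begin{theo}[{\bf The Maximum Norm}]\label{thm:inf}
Let $\Lambda\ge1$, $b=\lceil400\Lambda^2\rceil$, and let $m\ge1$ be an integer with $2b^m\le\log_2p$. There are a loss and a sample for which, in $\ell_\infty^p$, we have $S>0$ and
\[
\sqrt n\hat R_n\ge\frac m6\,S+\Lambda\Gamma .
\]
\end{theo}

Together with Proposition~\ref{prop:all}, this shows that for each sufficiently large fixed $\Lambda$, the least $\kappa$ for which $\sqrt n\hat R_n\le\kappa S+\Lambda\Gamma$ always holds in $\ell_\infty^p$ has order $\log\log p$ as $p\to\infty$.

The constants $\beta$, $D$ and $C_2$ are the same for $X$ and for its $\ell_2$-sums $\ell_2^N(X)$, as one sees by adding the defining inequalities over coordinates. The next result is therefore a partial converse to Theorem~\ref{thm:main}.

\begin{theo}[{\bf Necessity of Decoupling}]\label{thm:nec}
Suppose that $\sqrt n\hat R_n\le\kappa S+\Lambda\Gamma$ for every loss and sample in $\ell_2^N(X)$, for all $N$. Then, for all functions $v_j:\{\pm1\}^{j-1}\to X$, $1\le j\le m$, and independent $\eps,g\in\R^m$,
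\[
\E\Big\|\sum_j\eps_jv_j(\eps_{<j})\Big\|^2\le\kappa^2\,\E\Big\|\sum_jg_jv_j(\eps_{<j})\Big\|^2 .
\]
\end{theo}

Both constructions let the parameter learn one block of signs before it acts on the next, much larger, block. The first adapts the classical tree example against decoupling in $c_0$ (see~\cite{Garling}). The proofs are in Appendix~\ref{app:lower}.

\section{Conclusions}

In UMD spaces and subspaces of $L_1$, uniform convergence of gradients costs only the fluctuation at one parameter and a chaining functional of directional derivatives. In the Euclidean case, a smaller functional of the Gram matrices suffices. These bounds contain the LGGW bound and the operator norm bound of~\cite{KMR}. We have not determined the optimal dependence on $q$ in Corollary~\ref{cor:norms}(b), or whether the necessary condition in Theorem~\ref{thm:nec} is sufficient. The absolute constant in Theorem~\ref{thm:main} is exponential in that of the majorizing measure theorem, and a numerically useful value would need further work.

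\begin{thebibliography}{99}
\bibitem{BLZ} A.~Banerjee, Q.~Li, Y.~Zhou. Loss gradient Gaussian width based generalization and optimization guarantees. arXiv:2406.07712, 2024.
\bibitem{BMM} W.~Bednorz, R.~Martynek, R.~Meller. A Gaussian chain-rule proof of the Banach-space Hanson--Wright bound. arXiv:2609.23147, 2026.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CG} S.~Cox, S.~Geiss. On decoupling in Banach spaces. arXiv:1805.12377, 2018.
\bibitem{CV} S.~Cox, M.~Veraar. Vector-valued decoupling and the Burkholder--Davis--Gundy inequality. \emph{Illinois J. Math.} 55, 2011.
\bibitem{FSS} D.~Foster, A.~Sekhari, K.~Sridharan. Uniform convergence of gradients for non-convex learning and optimization. \emph{NeurIPS}, 2018.
\bibitem{FM} G.~Franguridi, H.~R.~Moon. A uniform bound on the operator norm of sub-Gaussian random matrices and its applications. arXiv:1905.01096, 2019.
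\bibitem{FC} C.~Fuchs, C.~Caves. Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.} 3, 1995.
\bibitem{Garling} D.~J.~H.~Garling. Random martingale transform inequalities. In \emph{Probability in Banach Spaces 6}, Birkh\"auser, 1990.
\bibitem{HNVW} T.~Hyt\"onen, J.~van Neerven, M.~Veraar, L.~Weis. \emph{Analysis in Banach Spaces, Volume I}. Springer, 2016.
\bibitem{KMR} F.~Krahmer, S.~Mendelson, H.~Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67, 2014. arXiv:1207.0235.
\bibitem{KSW} D.~Kretschmann, D.~Schlingemann, R.~Werner. A continuity theorem for Stinespring's dilation. \emph{J. Funct. Anal.} 255, 2008.
\bibitem{Liu} J.~Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
\bibitem{Marton} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 1996.
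\bibitem{Maurer} A.~Maurer. A chain rule for the expected suprema of Gaussian processes. \emph{Algorithmic Learning Theory}, 2014. arXiv:1411.2635.
\bibitem{Ran} N.~Randrianantoanina. Non-commutative martingale transforms. \emph{J. Funct. Anal.} 194, 2002.
\bibitem{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Tal14} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{Zadik} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
\end{thebibliography}

\appendix

\section{Generalization Bounds: Proofs for Section~\ref{sec:gen}}
\label{app:gen}

We use the following published facts.
\begin{enumerate}
\item[(F1)] There is an absolute constant $L\ge1$ such that $\gamma_2(K,\|\cdot\|_2)\le L\,\E\max_{x\in K}\langle x,g\rangle$ for all finite $K\subset\R^n$~\cite[Theorem 2.4.1]{Tal14}.
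\item[(F2)] If $T_r\subset T$, $|T_0|=1$ and $|T_r|\le2^{2^r}$, then $\gamma_2(T,d)\le c\sup_t\sum_r2^{r/2}d(t,T_r)$~\cite[Section 2.3]{Tal14}.
\item[(F3)] The squared $2$-Wasserstein distance of a law from the standard Gaussian law is at most twice its relative entropy~\cite{Tal96}. In particular, if its density with respect to the Gaussian law is at most $1/\pi_0$, then this distance, and hence the Euclidean norm of its mean, is at most $\sqrt{2\log(1/\pi_0)}$.
\item[(F4)] If $F:\R^n\to\R$ is $1$-Lipschitz, then $\P(F(g)>\E F(g)+\lambda)\le e^{-\lambda^2/2}$. If $F$ is also convex, then $\P(F(\eps)>\E F(\eps)+\lambda)\le e^{-\lambda^2/8}$~\cite[Theorems 5.6 and 6.10]{BLM}.
\end{enumerate}
On a finite set, the infimum defining $\gamma_2$ is attained by a sequence that eventually consists of singletons.

\subsection{Generalization bound in terms of NERC}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
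Let $\Phi=\sup_\theta\|\nabla\cL_\cD(\theta)-\nabla\hat\cL_n(\theta)\|$ and $\eta=G\sqrt{2\log(2/\delta)/n}$. Symmetrization gives $\E\Phi\le2\E\hat R_n$. Changing one sample changes each of $\Phi$ and $\hat R_n$ by at most $2G/n$. By McDiarmid's inequality, with probability at least $1-\delta$ we have both $\Phi\le\E\Phi+\eta$ and $\E\hat R_n\le\hat R_n+\eta$. On this event $\Phi\le2\hat R_n+3\eta$. Now apply Assumption~\ref{as:gd} and the triangle inequality.
\end{proof}

\subsection{Decoupling the maximizer}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $x(A,u)=A^\top u$. For $y\in\R^n$, let $t^*(y)$ be the first maximizer of $\langle x(\cdot),y\rangle$ on $T$, so that $t=t^*(g)$ and $W=\E\langle x(t),g\rangle$. Write $\mu(P)=\P(t\in P)$ and, if $\mu(P)>0$, $\bar x(P)=\E[x(t)\mid t\in P]$.

\medskip\noindent{\bf Step 1: Choice of scales.}
Take optimal admissible sequences for $(x(T),\|\cdot\|_2)$ and $(\cA,\|\cdot\|_\op)$, pull them back to $T$, and form their common refinement. Refine to singletons at all sufficiently large levels. This gives increasing partitions with $\cP_0=\{T\}$ and $\log|\cP_r|\le2^{r+1}$. Let $a_r(t)$ be the Euclidean diameter of $x(P_r(t))$. By (F1), for every value of $t$,
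\begin{equation}\label{eq:chains}
\sum_{r\ge0}2^{r/2}a_r(t)\le LW,\qquad \sum_{r\ge0}2^{r/2}\diam_\op P_r(t)\le\Gamma .
\end{equation}
Define
\[
Z:=\sup_{r\ge1}2^{-r}\log\frac1{\mu(P_r(t))}.
\]
For $y>0$, the cells of $\cP_r$ with mass below $e^{-(2+y)2^r}$ have total mass at most $e^{-y2^r}$. Hence $\E Z\le2+\sum_{r\ge1}2^{-r}=3$, and $\E[3+\sqrt{2Z}]\le6$.

Let $R=\lceil12L\rceil$. For an offset $j\in\{1,\dots,R\}$, put $r_0=0$ and $r_k=j+(k-1)R$ for $k\ge1$. Each positive integer occurs for exactly one offset. By averaging the first bound in~\eqref{eq:chains}, we can fix a deterministic offset for which
\begin{equation}\label{eq:offset}
\E\Big[(3+\sqrt{2Z})\sum_{k\ge1}2^{r_k/2}a_{r_k}(t)\Big]\le\frac{6LW}R\le\frac W2 .
\end{equation}
Set $\omega_k=P_{r_k}(t)$, and choose $m\ge1$ so that $\cP_{r_m}$ consists of singletons. We will use
\begin{equation}\label{eq:entropy}
\sum_{i=1}^k\log|\cP_{r_i}|\le2^{r_k+2}.
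\end{equation}

\medskip\noindent{\bf Step 2: The coupling.}
Take a standard Gaussian $h$ and uniform variables $\eta_1,\dots,\eta_m$ on $[0,1]$, independent of each other and of $g$. We construct vectors $\tilde g_k$ and cells $\omega_k'$ recursively, as functions of $(\omega_{k-1},h,\eta_1,\dots,\eta_k)$. Since $\omega_{k-1}$ determines all earlier cells, this guarantees (ii).

Start with $\tilde g_1=h$. For $k\ge2$, fix values $\omega_{k-1}=P$ and $\omega'_{<k}=s$ of positive joint probability, and let
\[
\pi(s\mid P):=\P(\omega'_{<k}=s\mid\omega_{k-1}=P).
\]
Because $h$ is independent of $\omega_{k-1}$, its law given these values has density at most $1/\pi(s\mid P)$ with respect to the Gaussian law. The law of $g$ given $\omega_{k-1}=P$ has density at most $1/\mu(P)$. By (F3) and the triangle inequality, these two laws have a coupling whose expected Euclidean distance is at most
\[
\sqrt{2\log(1/\pi(s\mid P))}+\sqrt{2\log(1/\mu(P))}.
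\]
Use $\eta_k$ to draw $\tilde g_k$ given $h$ according to this coupling. For every $k\ge1$, put $\omega_k'=P_{r_k}(t^*(\tilde g_k))$.

The law of $h$ given $(t,\omega'_{<k})$ equals its law given $(\omega_{k-1},\omega'_{<k})$. Consequently,
\begin{equation}\label{eq:law}
\text{given $(t,\omega'_{<k})$, the pair $(\tilde g_k,\omega_k')$ has the law of $(g,\omega_k)$ given $\omega_{k-1}$.}
\end{equation}
This law does not depend on $\omega'_{<k}$, which proves (i).

Given $t$, the mean of $\log(1/\pi(\omega'_{<k}\mid\omega_{k-1}))$ is the entropy of the conditional law of $\omega'_{<k}$. By~\eqref{eq:entropy} it is at most $2^{r_{k-1}+2}$. Jensen's inequality and the definition of $Z$ now give
\begin{equation}\label{eq:cost}
\E\big[\|h-\tilde g_k\|_2\mid t\big]\le(3+\sqrt{2Z})\,2^{r_{k-1}/2}\qquad(k\ge2).
\end{equation}

\medskip\noindent{\bf Step 3: The increments of $h$.}
Let $h_k=\E[h\mid t,\omega'_{\le k}]$. Given $t$, this is a martingale with $h_0=0$ and differences $\zeta_k'$. By (F3), $\|h_k\|_2^2$ is at most twice the negative logarithm of the conditional probability, given $t$, of the observed value of $\omega'_{\le k}$. Hence~\eqref{eq:entropy} yields
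\[
\E[\|\zeta_k'\|_2^2\mid t]\le\E[\|h_k\|_2^2\mid t]\le2^{r_k+3}.
\]
The indices $r_{k-1}$ are distinct and $r_k\le r_{k-1}+R$. So the second bound in~\eqref{eq:chains} proves (iii), with constant $3\cdot2^{R/2}$.

\medskip\noindent{\bf Step 4: Comparison of correlations.}
Let $y_k=\bar x(\omega_k)-\bar x(\omega_{k-1})$ and $y_k'=\bar x(\omega_k')-\bar x(\omega_{k-1})$. Since $\omega_k'\subset\omega_{k-1}$ almost surely, $\|y_k'\|_2\le a_{r_{k-1}}(t)$. The vector $\bar x(\omega_0)$ is deterministic, and $\bar x(\omega_m)=x(t)$. Using~\eqref{eq:law}, and then~\eqref{eq:cost} and~\eqref{eq:offset}, we obtain
\[
W=\sum_k\E\langle y_k,g\rangle=\sum_k\E\langle y_k',\tilde g_k\rangle\le\sum_k\E\langle y_k',h\rangle+\frac W2 .
\]
The term $k=1$ contributes no error because $\tilde g_1=h$. The vector $y_k'$ is a function of $(t,\omega'_{\le k})$ and has mean zero given $(t,\omega'_{<k})$. Thus $\E\langle y_k',h\rangle=\E\langle y_k',\zeta_k'\rangle$, and
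\begin{equation}\label{eq:half}
W\le2\sum_k\E\langle y_k',\zeta_k'\rangle .
\end{equation}
Every $(A,u)\in\omega_{k-1}$ satisfies $\|A^\top u-B_k^\top u\|_2\le\diam_\op(\omega_{k-1})$. Hold $B_k$ fixed and average over the cells $\omega_k'$ and $\omega_{k-1}$ to get
\[
\|y_k'-B_k^\top\Delta_k'\|_2\le2\diam_\op(\omega_{k-1}).
\]
Substituting in~\eqref{eq:half} and applying (iii) proves (iv).
\end{proof}

\subsection{Bounding NERC with the operator width}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vector $\eps$ takes finitely many values, and $S$ and $\Gamma$ can only decrease on subsets of $\cA$. It therefore suffices to bound $\E\max\langle u,A\eps\rangle$ over finite sets $\cA$ and $U$ as in Lemma~\ref{lem:key}. Writing $g_i=\eps_i|g_i|$ and using Jensen's inequality, this expectation is at most $\sqrt{\pi/2}\,W$. Let $\Delta_k=\bar u(\omega_k)-\bar u(\omega_{k-1})$.

\medskip\noindent{\bf The bound with $\beta(X)$.}
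Take $B_k=\bA$ in (iv). As in Step 4, $\E\langle\Delta_k',\bA\zeta_k'\rangle=\E\langle\Delta_k',\bA h\rangle$. By (i), $(\Delta_k')$ is a decoupled version of the martingale differences $(\Delta_k)$. Their sum $\sum_k\Delta_k=\bu-\E\bu$ has dual norm at most $2$. Since $h$ and $\bA$ are independent, $\E\|\bA h\|^2\le S^2$. Therefore
\[
W\le2\Big(\E\Big\|\sum_k\Delta_k'\Big\|_*^2\Big)^{1/2}\big(\E\|\bA h\|^2\big)^{1/2}+c\,\Gamma\le4\beta(X)S+c\,\Gamma .
\]

\medskip\noindent{\bf The bound with $D(X)$.}
Now let $B_k$ be the matrix of the first element of $\omega_{k-1}$. By (ii), we can write $\zeta_k'=f_k(\omega_{k-1},\omega'_{<k},\omega_k')$ for a deterministic function $f_k$. Define
\[
\cH_k:=\sigma(\omega_k,\omega'_{\le k}),\qquad d_k:=B_k\,f_k(\omega_{k-1},\omega'_{<k},\omega_k).
\]
By (i) and (ii), $\omega_k$ and $\omega_k'$ have the same law given $\cH_{k-1}$. Hence $(d_k)$ are martingale differences for $(\cH_k)$, and $\E\langle\Delta_k',B_k\zeta_k'\rangle=\E\langle\Delta_k,d_k\rangle$. Property (ii) also gives $\E[\bu\mid\cH_k]=\bar u(\omega_k)$, so $\E\langle\Delta_k,d_k\rangle=\E\langle\bu,d_k\rangle$.

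Given $\cH_m$, draw independent cells $\omega_k''$ with the laws of $\omega_k$ given $\omega_{k-1}$, and put $\zeta_k''=f_k(\omega_{k-1},\omega'_{<k},\omega_k'')$. Then $(B_k\zeta_k'')$ is a decoupled version of $(d_k)$. By (iv),
\begin{equation}\label{eq:upper}
W\le2\,\E\Big\|\sum_kd_k\Big\|+c\,\Gamma\le2D(X)\Big(\E\Big\|\sum_kB_k\zeta_k''\Big\|^2\Big)^{1/2}+c\,\Gamma .
\end{equation}

We bound the last second moment conditionally on $t$, and all expectations in this paragraph are conditional. Each $\zeta_k''$ has the same law as $\zeta_k'$. The $\zeta_k''$ are uncorrelated, since they are independent and centered given $\cH_m$. Thus $Y=\sum_k\zeta_k''$ satisfies
\[
\E\,YY^\top=\sum_k\E\,\zeta_k'\zeta_k'^\top=\E\,h_mh_m^\top\preceq I .
\]
Let $Y$ take the values $v_i$ with probabilities $\pi_i$. The Gaussian vector $\sum_ig_i\sqrt{\pi_i}\,v_i$, formed with fresh Gaussian coefficients, has covariance at most $I$. Adding an independent centered Gaussian vector makes it standard. By the definition of $C_2(X)$ and Jensen's inequality,
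\[
\E\|\bA Y\|^2=\sum_i\pi_i\|\bA v_i\|^2\le C_2(X)^2\,\E\Big\|\bA\sum_ig_i\sqrt{\pi_i}\,v_i\Big\|^2\le C_2(X)^2S^2 .
\]
Since $\|B_k-\bA\|_\op\le\diam_\op(\omega_{k-1})$, Minkowski's inequality and (iii) give
\[
\Big(\E\Big\|\sum_kB_k\zeta_k''\Big\|^2\Big)^{1/2}\le C_2(X)S+c\,\Gamma .
\]

Insert this in~\eqref{eq:upper} and use $D(X)\ge1$. Together with the first case, this proves $\sqrt n\hat R_n\le c\,\Psi$. Finally, $v\mapsto\sup_A\|Av\|$ is convex and $\sigma$-Lipschitz, so (F4) gives the tail bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
(a) Interleave $\frac12(d_k+d_k')$ and $\frac12(d_k-d_k')$. This gives martingale differences with sum $\sum_kd_k$ and alternating sum $\sum_kd_k'$~\cite[Section 4.4]{HNVW}. Thus $\beta(X)$ is at most the UMD constant of $X^*$, which equals that of $X$~\cite[Section 4.2]{HNVW}.

(b) When defined with $q$-th moments, the UMD constants of $\ell_q$ and of the Schatten class are at most $c\max\{q,q/(q-1)\}$~\cite{HNVW,Ran}. Passing to second moments costs an absolute factor~\cite[Theorem 4.2.3]{HNVW}.

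(c) The space $L_1$ has a finite constant $D$~\cite{CV}, and its subspaces inherit the inequality. Also, in $L_1$,
\[
\Big(\sum_i\|y_i\|^2\Big)^{1/2}\le\Big\|\Big(\sum_iy_i^2\Big)^{1/2}\Big\|=\sqrt{\pi/2}\ \E\Big\|\sum_ig_iy_i\Big\|,
\]
so $C_2\le\sqrt{\pi/2}$. The listed norms embed isometrically into $L_1$ by means of symmetric stable and Gaussian variables.
\end{proof}

\section{Gram Matrices: Proofs for Section~\ref{sec:gram}}
\label{app:gram}

We need an alignment lemma. Its proof combines a minimax step as in~\cite{KSW} with the optimal basis of Fuchs and Caves~\cite{FC}.

\begin{lemm}\label{lem:align}
Let $A,B\in\R^{n\times n}$ be invertible. For every linear isometry $U:\R^n\to\R^{2n}$, there is a linear isometry $V:\R^n\to\R^{2n}$ with $\|UA-VB\|_\op\le\rho(A,B)$.
\end{lemm}

\begin{proof}
For $n\times n$ matrices with $\|C\|_\op\le1$, $\Omega\succeq0$ and $\tr\Omega=1$, let
\[
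\phi(C,\Omega)=\tr\big[\Omega(A^\top A+B^\top B-2A^\top CB)\big].
\]
Suppose first that $\Omega\succ0$. Put $A_1=A\Omega^{1/2}$, $B_1=B\Omega^{1/2}$, $H=A_1^\top A_1$ and
\[
M=H^{-1/2}\big(H^{1/2}B_1^\top B_1H^{1/2}\big)^{1/2}H^{-1/2}\succ0 .
\]
Then $MHM=B_1^\top B_1$, so $C=A_1MB_1^{-1}$ is orthogonal. Let $(v_i)$ be an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_i>0$. Since $\|B_1v_i\|_2=\lambda_i\|A_1v_i\|_2$,
\[
\phi(C,\Omega)=\|A_1-A_1M\|_F^2=\sum_i\big(\|A_1v_i\|_2-\|B_1v_i\|_2\big)^2\le\rho(A,B)^2\sum_i\|\Omega^{1/2}v_i\|_2^2=\rho(A,B)^2 .
\]
By continuity, $\min_C\phi(C,\Omega)\le\rho(A,B)^2$ for singular $\Omega$ too. The function $\phi$ is affine in each variable, and both variables range over compact convex sets. The minimax theorem gives one contraction $C$ with $\phi(C,\Omega)\le\rho(A,B)^2$ for all $\Omega$.

After an orthogonal change of coordinates in $\R^{2n}$, we may assume that $Uv=(v,0)$. Set $Vv=(Cv,(I-C^\top C)^{1/2}v)$. This is an isometry, and $\|(UA-VB)v\|_2^2=\phi(C,vv^\top)$ for every unit vector $v$.
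\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
As before, assume that $\cA$ is finite. Fix $\eta>0$ and put $\bar A=(A^\top A+\eta I)^{1/2}$. Since $\|\bar Av\|_2^2=\|Av\|_2^2+\eta\|v\|_2^2$, we have $\rho(\bar A,\bar B)\le\rho(A,B)$.

Take an optimal admissible sequence for $(\cA,\rho)$ that reaches singletons at level $m$. Choose a representative $A_P$ in every cell $P$, treating cells at different levels as distinct. Start with any isometry at the root and apply Lemma~\ref{lem:align} down the tree. This gives matrices $F_P=U_P\bar A_P\in\R^{2n\times n}$, with each $U_P$ an isometry, such that
\[
\|F_Q-F_P\|_\op\le\diam_\rho P\qquad\text{whenever $Q$ is a child of $P$.}
\]
Let $\tilde A=F_{P_m(A)}$ and $\tilde\cA=\{\tilde A:A\in\cA\}$. Telescoping gives
\[
\|\tilde A-F_{P_r(A)}\|_\op\le\sum_{s\ge r}\diam_\rho P_s(A).
\]
For $r\le m$, form $T_r$ by choosing, for each $P\in\cP_r$, a point of $\tilde\cA$ nearest to $F_P$. For $r>m$, let $T_r=\tilde\cA$. Then
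\[
\sum_r2^{r/2}\min_{F\in T_r}\|\tilde A-F\|_\op\le2\sum_s\diam_\rho P_s(A)\sum_{r\le s}2^{r/2}\le7\gamma_2(\cA,\rho).
\]
By (F2), $\gamma_2(\tilde\cA,\|\cdot\|_\op)\le c\,\gamma_2(\cA,\rho)$. Moreover, $\|\tilde A\eps\|_2\ge\|A\eps\|_2$ and $\|\tilde A\|_F^2=\|A\|_F^2+n\eta$. The proof of Theorem~\ref{thm:main} applies to any finite set of matrices. Apply it to $\tilde\cA$ and let $\eta\to0$. The tail bound again follows from (F4).
\end{proof}

\section{General Norms: Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{The upper bound for all norms}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
It suffices to bound $\E\max_A\|Ag\|$ for finite $\cA$. Take an optimal admissible sequence ending in singletons, and let $\pi_rA$ be a fixed representative of $P_r(A)$. At level $r\ge1$, the increment $B=\pi_rA-\pi_{r-1}A$ takes at most $2^{2^r}$ values, and $\|B\|_\op\le\diam P_{r-1}(A)$. By (F4) and a union bound, there is a random variable $Y\ge0$ with $\E Y\le c$ such that, for all levels and increments,
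\[
\|Bg\|\le\E\|Bg\|+Y2^{r/2}\|B\|_\op .
\]
If $2^r<\nu(X)$, use $\E\|Bg\|\le2S$. Otherwise use $\E\|Bg\|\le2^{r/2}\|B\|_\op$. Summing over levels and adding the root term, whose mean is at most $S$, proves the claim.
\end{proof}

\subsection{The lower bounds}

Every finite set of $p\times n$ matrices is the set of gradient matrices of a smooth nonnegative loss on a finite parameter set. To see this, prescribe affine functions near distinct parameter points, multiply by disjoint bump functions, and add a constant. We may therefore construct the matrices directly.

Let $b\ge4$ be an integer and $n=b+b^2+\dots+b^m\le2b^m$. Split each $v\in\R^n$ into blocks $v_{(1)},\dots,v_{(m)}$ of lengths $b,\dots,b^m$.

\begin{lemm}\label{lem:blocks}
Let matrices $A_\theta$ be indexed by a subset of $\{\pm1\}^n$. Suppose that, for $0\le k\le m$,
\[
\|A_\theta-A_{\theta'}\|_\op\le M\Big(\sum_{j=k+2}^mb^{-j}\Big)^{1/2}
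\]
whenever $\theta$ and $\theta'$ agree on their first $k$ blocks. Then $\Gamma\le10Mm/\sqrt b$.
\end{lemm}

\begin{proof}
Keep one index for each distinct matrix. Let $k(r)$ be the largest $k\le m$ with $b+\dots+b^k\le2^r$. Partitioning at level $r$ according to the first $k(r)$ blocks gives an admissible sequence. If $k(r)=m$, the diameters vanish. If $k(r)=k<m$, then $2^r<2b^{k+1}$, and the diameters are at most $2Mb^{-(k+2)/2}$. The sum of $2^{r/2}$ over these $r$ is at most $5b^{(k+1)/2}$. So each $k<m$ contributes at most $10M/\sqrt b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Since $p\ge2^n$, we can index $2^n$ coordinates by $y\in\{\pm1\}^n$ and set the rest to zero. For $\theta\in\{\pm1\}^n$, define
\[
(A_\theta v)_y=\sum_{j=1}^mb^{-j}\langle y_{(j)},v_{(j)}\rangle\,\mathbf 1\{y_{(i)}=\theta_{(i)}\text{ for all }i<j\}.
\]
The choice $\theta=y=\eps$ gives $\sup_\theta\|A_\theta\eps\|_\infty\ge m$ for every $\eps$.

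The operator norm into $\ell_\infty$ is the largest Euclidean norm of a row. Block $j$ of row $y$ is either $0$ or $b^{-j}y_{(j)}$, and it depends on $\theta$ only through the first $j-1$ blocks. Lemma~\ref{lem:blocks} applies with $M=1$ and gives $\Lambda\Gamma\le m/2$.

Among the indices $j$ for which the indicator equals one, all except possibly the last satisfy $y_{(j)}=\theta_{(j)}$. Hence
\[
\|A_\theta g\|_\infty\le\sum_jb^{-j}|\langle\theta_{(j)},g_{(j)}\rangle|+\max_jb^{-j}\|g_{(j)}\|_1 .
\]
The sum has $L_2$ norm at most $\sum_jb^{-j/2}\le1$. Each $b^{-j}\|g_{(j)}\|_1$ has mean at most $1$ and standard deviation at most $b^{-j/2}$, so the maximum has $L_2$ norm at most $2$. Thus $0<S\le3$, and $\frac m6S+\Lambda\Gamma\le m\le\sqrt n\hat R_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Identify block $j$ with the vertices at depth $j$ of a $b$-ary tree. There are $N=b^m$ leaves. For a leaf $l$, let $l_j$ be its ancestor at depth $j$. Give $X^N$ the norm $(\frac1N\sum_l\|x_l\|^2)^{1/2}$, which makes it isometric to $\ell_2^N(X)$. For $\theta\in\{\pm1\}^n$ and $\xi\in\R^n$, define
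\[
(A_\theta\xi)_l=\sum_{j=1}^m\xi_{l_j}\,v_j(\theta_{l_1},\dots,\theta_{l_{j-1}}).
\]
Let $M=2\max_{j,s}\|v_j(s)\|$. Block $j$ contributes at most $Mb^{-j/2}\|\xi_{(j)}\|_2$ to $\|(A_\theta-A_{\theta'})\xi\|$. It contributes nothing if $\theta$ and $\theta'$ agree on their first $j-1$ blocks. By Cauchy--Schwarz, the hypothesis of Lemma~\ref{lem:blocks} holds.

For $s\in\{\pm1\}^m$, let
\[
F_1(s)=\Big\|\sum_js_jv_j(s_{<j})\Big\|^2,\qquad F_2(s)=\E\Big\|\sum_jg_jv_j(s_{<j})\Big\|^2,
\]
and let $\bar F_1,\bar F_2$ be their averages over $s$. The quantities $\|A_\theta\theta\|^2$ and $\E\|A_\theta g\|^2$ are the averages over leaves of $F_1(\theta_{l_1},\dots,\theta_{l_m})$ and $F_2(\theta_{l_1},\dots,\theta_{l_m})$, respectively.

Fix $\eta>0$, and let $\Theta_b$ be the set of $\theta$ for which these two leaf averages are within $\eta$ of $\bar F_1$ and $\bar F_2$. For uniform $\theta$, the $b$ subtrees below the root are independent, so the leaf average of $F_i$ has mean $\bar F_i$ and variance at most $\max_sF_i(s)^2/b$. Hence $\P(\eps\in\Theta_b)\to1$ as $b\to\infty$. Apply the assumed inequality to $\{A_\theta:\theta\in\Theta_b\}$, choosing $\theta=\eps$ whenever $\eps\in\Theta_b$. This gives
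\[
\P(\eps\in\Theta_b)\,(\bar F_1-\eta)_+^{1/2}\le\kappa(\bar F_2+\eta)^{1/2}+\frac{10\Lambda Mm}{\sqrt b}.
\]
Letting $b\to\infty$ and then $\eta\to0$ yields $\bar F_1\le\kappa^2\bar F_2$.
\end{proof}

\end{document}
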